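# Minimax Downlink Scheduling over Non-Markovian ON/OFF Fading Channels with Many Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station serves at most a fraction $\alpha$ of $N$ users per slot over independent, positively correlated ON/OFF channels, which it observes only through ARQ feedback. The users fall into finitely many classes with known one-step transition probabilities. The existing theory also assumes that each channel is a Markov chain. We ask what throughput can be guaranteed if the fading is an arbitrary stationary process with these transition probabilities.

We determine the answer exactly as $N\to\infty$. A periodic probing policy attains it within $O(N^{-1/2})$ per user under every such fading law. Under an explicit hidden Markov law, no policy exceeds it, even one that knows the law. The guaranteed throughput is at least half of the Markovian benchmark, and one half is the best constant. For a single class with ON probability $b$, Markov fading is the worst case exactly when $\alpha\ge(1+b)/2$. Whittle's Index Policy has no such guarantee: with two classes and a suitable initial state, it can earn an arbitrarily small fraction of the minimax throughput.

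## I. Introduction

ACK/NACK feedback tells a scheduler the state of each channel it has just used. When fading is correlated in time, this information improves later decisions. The usual model is a two-state Markov chain, which is ON with probability $p$ after an ON slot and with probability $r<p$ after an OFF slot.

This model is well understood. Liu and Zhao [3] computed its Whittle index [2]. Guha, Munagala and Shi [4] gave a constant-factor approximation, and Li and Neely [5] analyzed round-robin policies. Ouyang, Eryilmaz and Shroff [1] studied two classes of users as the population grows. They derived a per-user upper bound $r(\gamma,\alpha)$ and showed, under a recurrence assumption, that Whittle's Index Policy attains it. For finite-state restless bandits, later work obtained exponential convergence rates [6] and asymptotically optimal policies that need no global attractor [7].

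These results use the Markov property, which says much more than the values of $p$ and $r$. The two numbers fix only the mean lengths of the ON and OFF periods. The Markov property further makes those lengths independent and geometric. This leads to our question:

*How much of $r(\gamma,\alpha)$ is guaranteed by the transition probabilities alone?*

One might expect all of it, since the Markov chain has the largest entropy rate among stationary processes with given $(p,r)$. We show that this is false in general, and we find the exact answer.

Earlier work on model uncertainty addresses different questions. The works [8]–[10] consider Markov arms whose parameters are unknown or uncertain. Grünewälder and Khaleghi [11] allow stationary non-Markov payoffs and obtain approximations that depend on mixing coefficients. We assume no mixing. Closest in spirit is the theorem of Diggavi and Cover [12] on additive noise with prescribed autocorrelations, where Gauss–Markov noise is the worst at high signal power but need not be at low power. Periodic checking is classical in inspection theory [13], and periodic play with a random phase appears in timing games [14]. To our knowledge, neither the minimax value nor a least favorable channel was known for scheduling with ARQ feedback.

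Our contributions are the following.

- We construct a least favorable fading law, which bounds the throughput of every policy by an explicit quantity $\underline r(\gamma,\alpha)$ (Section III).
- We give a policy that obeys the per-slot constraint and attains $\underline r(\gamma,\alpha)$ as $N\to\infty$, uniformly over all admissible laws (Sections IV and V).
- We prove the sharp bound $\underline r(\gamma,\alpha)\ge r(\gamma,\alpha)/2$, and determine for one class when the two values coincide. We also show that Whittle's Index Policy guarantees no positive fraction of $\underline r(\gamma,\alpha)$ uniformly over systems and initial states (Section VI).

## II. System Model and Problem Formulation

### A. Channel Model

There are $N$ users in $K$ classes, and class $k$ contains $\gamma_kN$ of them. The channel of user $i$ in slot $t$ is $C_i[t]\in\{0,1\}$. It is not affected by scheduling.

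A joint law $\mathbb P$ of the channels is **admissible** if the channels are independent across users, each is stationary, and every user $i$ of class $k$ satisfies
$$\mathbb P(C_i[t+1]=1\mid C_i[t]=1)=p_k,\qquad \mathbb P(C_i[t+1]=1\mid C_i[t]=0)=r_k .$$
Throughout, $0<r_k<p_k<1$. Users of the same class may have different laws.

When discussing one class we drop the index $k$ and write
$$q=1-p,\qquad b=\frac{r}{q+r},\qquad \lambda=bq=(1-b)r .$$
By stationarity, $b$ is the probability of ON, and $\lambda$ is the probability of an ON-to-OFF transition in a given slot.

### B. Scheduling Model

A policy $u$ chooses $a_i[t]\in\{0,1\}$ subject to
$$\sum_{i=1}^N a_i[t]\le\alpha N\quad\text{for all }t,\tag{1}$$
where $\alpha\in(0,1]$. It may use independent randomization and the values $C_i[s]$ with $s<t$ and $a_i[s]=1$. Its per-user throughput is
$$V_N(u,\mathbb P)=\liminf_{T\to\infty}\frac1{NT}\,E\sum_{t=1}^T\sum_{i=1}^N a_i[t]C_i[t].$$
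We study $\sup_u\inf_{\mathbb P}V_N$ and $\inf_{\mathbb P}\sup_uV_N$, where $\mathbb P$ ranges over admissible laws. In the second quantity the scheduler knows the law.

### C. The Markovian Benchmark

Suppose that class $k$ has a list of operating points $(A^k_j,R^k_j)$, each consisting of an activation rate and a throughput. The best use of the budget is given by the program
$$\max_{x\ge0}\ \sum_{k,j}\gamma_kx_{k,j}R^k_j\quad\text{s.t.}\quad\sum_{k,j}\gamma_kx_{k,j}A^k_j\le\alpha,\qquad\sum_jx_{k,j}\le1\ \text{ for all }k.\tag{2}$$

On a Markov channel, consider the rule that transmits one slot after an ACK and $h$ slots after a NACK. Its operating point is
$$\hat A_h=\frac{b_h+q}{b_h+hq},\qquad \hat R_h=\frac{b_h}{b_h+hq},\qquad b_h=b\big(1-(p-r)^h\big).\tag{3}$$
When (1) is relaxed to hold on average, mixtures of these rules and the idle rule are optimal among all policies [4, Lemmas 2.3–2.6]. The benchmark $r(\gamma,\alpha)$ of [1] is the value of this relaxed problem. It is therefore the value of (2) with the points (3), $h\ge1$.

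## III. Upper Bound on Guaranteed Throughput

### A. The Candidate Value

Under any admissible law, the probability of $j$ consecutive ON slots is at least
$$v_j=b-(j-1)\lambda,$$
because each further slot removes probability at most $\lambda$. Suppose that a user is probed every $H$ slots, and after each probe is served until a NACK or the next probe. If the bounds $v_j$ were exact, the operating point would be
$$A_H=\frac1H\Big(1+\sum_{j=1}^{H-1}v_j\Big),\qquad R_H=\frac1H\sum_{j=1}^Hv_j .\tag{4}$$
We use the periods in $\mathcal H=\{H\ge1:(H-1)q\le1\}$, which are those with $v_H\ge0$. Summing gives
$$R_H=\lambda\Big(\frac1q-\frac{H-1}2\Big),\qquad A_H-R_H=\lambda\Big(1+\frac{1/r-1}{H}\Big).\tag{5}$$

**Define $\underline r(\gamma,\alpha)$ as the value of (2) with the points (4), $H\in\mathcal H_k$.** This is a finite linear program, and duality gives
$$\underline r(\gamma,\alpha)=\min_{\omega\ge0}\Big[\omega\alpha+\sum_k\gamma_kg_k(\omega)\Big],\qquad g_k(\omega)=\max_{H\in\mathcal H_k}\big(R^k_H-\omega A^k_H\big)^+ .\tag{6}$$
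We regard $\omega$ as a price per transmission.

### B. A Channel on Which No Policy Makes a Profit

The bounds $v_j$ are exact only if short ON periods never occur. Such regularity makes the channel partly predictable, and a scheduler that knows the law could exploit it. We choose the OFF periods so that finding a fresh ON period costs exactly what it is worth.

Fix $\omega\in(0,1)$ and an integer $H\ge1$, and put $D=\omega+(1-\omega)H$. The **break-even chain** $\mathsf B_H$ has states $(c,j)$ with $c\in\{0,1\}$ and $0\le j<H$. The channel value is $c$, and $j$ counts the further slots for which this value is certain to persist.

| From | To | Probability |
|---|---|---|
| $(c,j)$, $j\ge1$ | $(c,j-1)$ | $1$ |
| $(1,0)$ | $(1,0)$ | $\omega$ |
| $(1,0)$ | $(0,0)$ | $1-\omega$ |
| $(0,0)$ | $(1,H-1)$ | $\omega/D$ |
| $(0,0)$ | each $(0,j)$, $0\le j<H$ | $(1-\omega)/D$ |

Let $P$ be its transition matrix, and define
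$$\varphi(c,j)=(1-\omega)cj,\qquad G(c,j)=c-\omega+\varphi(c,j).$$
Thus $G$ is the net reward of a transmission plus that of the ON slots certain to follow it.

**Lemma 1.** *The chain $\mathsf B_H$ is irreducible, and the following hold.*

*(i) Its ON and OFF periods have respective mean lengths*
$$L_H=H+\frac{\omega}{1-\omega},\qquad M_H=1+\frac{1-\omega}{\omega}\cdot\frac{H(H+1)}2 .$$

*(ii) $P^lG\le\varphi$ at every state, for every $l\ge1$.*

**Proof:** Irreducibility is clear from the table.

(i) An ON period consists of $H-1$ countdown slots followed by a geometric stay in $(1,0)$, which gives $L_H$. An OFF period starts in $(0,0)$, so
$$M_H=1+\frac{1-\omega}{D}\sum_{j=0}^{H-1}(j+M_H).$$
Solving this equation gives the stated value.

(ii) We first show by strong induction that
$$P^lG(1,0)=P^lG(0,0)=0\qquad(l\ge1).\tag{7}$$
From $(1,0)$, we have $PG(1,0)=\omega(1-\omega)-(1-\omega)\omega=0$. For $l\ge2$, the value $P^lG(1,0)$ is an average of $P^{l-1}G(1,0)$ and $P^{l-1}G(0,0)$, so it vanishes.

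From $(0,0)$, condition on the first step, which leads to some $(c,j)$. If $j<l-1$, the conditional expectation is $P^{l-1-j}G(c,0)=0$. This settles the case $l>H$. For $l\le H$, the remaining first steps lead to $(1,H-1)$ or to one of $H-l+1$ OFF states. They contribute
$$\frac\omega D(1-\omega)(H-l+1)-(H-l+1)\frac{1-\omega}D\,\omega=0 .$$
This proves (7).

Now start from any $(c,j)$. If $l>j$, then $P^lG(c,j)=0\le\varphi(c,j)$ by (7). If $l\le j$, then $P^lG(c,j)=G(c,j-l)\le\varphi(c,j)$. ∎

### C. The Least Favorable Law

The chains $\mathsf B_H$ realize only special pairs $(p,r)$. The next lemma covers all pairs.

**Lemma 2.** *Fix $0<r<p<1$ and $\omega\ge0$. There is a stationary channel with transition probabilities $(p,r)$, given by a function of a finite Markov chain, with the following property. If user $i$ has this channel, independently of the other users, then every policy satisfies*
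$$\limsup_{T\to\infty}\frac1TE\sum_{t=1}^Ta_i[t]\big(C_i[t]-\omega\big)\le g(\omega).\tag{8}$$
*For any $\eta>0$, the chain can be made irreducible and aperiodic if $g(\omega)$ is replaced by $g(\omega)+\eta$.*

**Proof:** For $r<\omega<p$, we mix two consecutive break-even chains with a constant channel. For other prices the two-state Markov chain suffices. The details are in Appendix A. ∎

**Proposition 1.** *For every $N$ there is an admissible law $\mathbb P^*$ such that*
$$V_N(u,\mathbb P^*)\le\underline r(\gamma,\alpha)\quad\text{for all policies }u.$$
*For every $\eta>0$, the bound $\underline r(\gamma,\alpha)+\eta$ holds for some admissible law in which each channel is a function of an irreducible aperiodic finite Markov chain.*

**Proof:** Let $\omega$ attain the minimum in (6), and give the users independent channels from Lemma 2. By (1),
$$\sum_ia_i[t]C_i[t]\le\omega\alpha N+\sum_ia_i[t](C_i[t]-\omega).$$
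Average over time and apply (8) to each user. ∎

## IV. Periodic Probing Policy Description

The actual ON periods may survive longer than the bounds $v_j$ indicate. Serving every user until a NACK could then exceed the budget. We prevent this with a quota in each slot.

Fix an optimal solution $x$ of the program defining $\underline r(\gamma,\alpha)$. For each pair $(k,H)$ with $x_{k,H}>0$, form $H$ *cohorts*, each of
$$n=\lfloor\gamma_kx_{k,H}N/H\rfloor$$
class-$k$ users. All cohorts are disjoint, and the remaining users stay idle.

**Periodic Probing Policy $u^*$:** *The $m$-th cohort of the pair $(k,H)$ begins a frame of $H$ slots at each time $t\equiv m\pmod H$. In the first slot of a frame, schedule the whole cohort. In slot $j+1$, for $1\le j<H$, schedule the members that returned an ACK in slot $j$. If there are more than $\lfloor nv^k_j\rfloor$ of them, keep any $\lfloor nv^k_j\rfloor$.*

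The policy maintains no belief values and depends on the channels only through $(p_k,r_k)$.

**Remark:** The periods can be read from an index. By (5),
$$\underline W(H):=\frac{R_H-R_{H+1}}{A_H-A_{H+1}}=\frac{rH(H+1)}{rH(H+1)+2(1-r)},$$
which increases with $H$. At price $\omega$, a best period is the smallest $H\in\mathcal H$ with $\underline W(H)\ge\omega$, or the largest element of $\mathcal H$ if there is none.

## V. Minimax Optimality of the Periodic Probing Policy

We now state the main result.

**Proposition 2.** *The policy $u^*$ satisfies (1) on every sample path. There is a constant $\kappa$, depending only on $\gamma$, $\alpha$ and the pairs $(p_k,r_k)$, such that for all $N$,*
$$\underline r(\gamma,\alpha)-\frac{\kappa}{\sqrt N}\ \le\ \inf_{\mathbb P}V_N(u^*,\mathbb P)\ \le\ \sup_u\inf_{\mathbb P}V_N(u,\mathbb P)\ \le\ \inf_{\mathbb P}\sup_uV_N(u,\mathbb P)\ \le\ \underline r(\gamma,\alpha).$$
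*The infima are over admissible laws.*

**Proof:** In any slot, the cohorts of a pair $(k,H)$ occupy distinct positions in their frames. Together they use at most
$$n\Big(1+\sum_{j<H}v_j\Big)=nHA_H\le\gamma_kx_{k,H}NA_H$$
transmissions. Summing over the pairs proves (1).

The last inequality of the proposition is Proposition 1, and the two middle ones are immediate. For the first, fix one frame of one cohort. Let $S_j$ be the number of ACKs in slot $j$. Let $D_j$ be the number of members, scheduled or not, whose channel is ON in slot $j$ and OFF in slot $j+1$. Whichever users are kept, at most $D_j$ of them fail in slot $j+1$. Hence
$$S_{j+1}\ge\min\{S_j,\ nv_j-1\}-D_j .$$
Since $v_{j+1}=v_j-\lambda$, the shortfalls $e_j=(nv_j-S_j)^+$ satisfy
$$e_1\le|S_1-nb|,\qquad e_{j+1}\le e_j+1+|D_j-n\lambda| .$$

Under every admissible law, $S_1$ and $D_j$ are binomial with means $nb$ and $n\lambda$. Each has variance at most $n/4$, so $Ee_j\le j(1+\sqrt n/2)$. The expected number of ACKs in the frame is therefore at least
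$$nHR_H-H^2\big(1+\tfrac12\sqrt n\big)\ \ge\ \gamma_kx_{k,H}NR_H-3H^2\sqrt N .$$
For each pair $(k,H)$, one frame starts in every slot. Summing over the pairs proves the claim with $\kappa=3\sum_{(k,H):\,x_{k,H}>0}H^2$. ∎

**Remarks:**

1) The max-min and min-max values have the same limit. Thus, in the worst case and for large $N$, knowing or learning the entire fading law adds nothing to knowing $(p_k,r_k)$.

2) The guarantee for $u^*$ uses only the joint law of two consecutive slots and pairwise independence of the users. It needs no recurrence, ergodicity or mixing assumption.

## VI. Comparison with Markovian Fading

### A. The Value of the Markov Property

For a single class with budget $a$, write $F(a)$ for the Markovian benchmark and $\underline F(a)$ for the guaranteed throughput. Markov channels are admissible, so $\underline F\le F$ by Proposition 2. A scheduler that ignores feedback earns $ba$, so $F(a)-ba$ is the gain from channel memory.

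**Proposition 3.**

*(i) For every class and every $a\in[0,1]$,*
$$\underline F(a)-ba\ \ge\ \tfrac12\big(F(a)-ba\big).$$
*For any number of classes, $\underline r(\gamma,\alpha)\ge\frac12r(\gamma,\alpha)$.*

*(ii) The constant $\frac12$ cannot be increased in either inequality.*

*(iii) For $a\in(0,1]$, we have $\underline F(a)=F(a)$ if and only if $a\ge(1+b)/2$.*

**Proof:** For (i), we match each Markovian point (3) with a point (4) that has at least half its gain, both per active slot and per idle slot. Part (ii) uses channels with rare, long ON periods under a small budget. Appendix B proves all three parts. ∎

### B. Whittle's Index Policy without the Markov Property

Whittle's Index Policy [1], [3] updates beliefs by the Markov formulas and schedules the $\alpha N$ users of largest index. It times each probe from the user's last NACK, so its probes can lock onto OFF slots.

**Proposition 4.** *For every $\eta>0$, there are a two-class system, admissible ergodic channel laws and initial belief states with the following property. Along an unbounded sequence of values of $N$, Whittle's Index Policy has per-user throughput at most $\eta\,\underline r(\gamma,\alpha)$, under any tie-breaking rule.*

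**Proof:** We give one class a channel whose period equals its waiting time after a NACK. That class consumes almost the whole budget and eventually delivers nothing. The construction is in Appendix C. ∎

## VII. Numerical Results

The table evaluates (2) for three parameter sets used in [1]. The entries come from (3) and (4), without simulation. The column "No feedback" allows only $H=1$.

| $\gamma$ | $\alpha$ | $(p_1,r_1)$ | $(p_2,r_2)$ | No feedback | $\underline r(\gamma,\alpha)$ | $r(\gamma,\alpha)$ |
|---|---|---|---|---|---|---|
| (0.45, 0.55) | 0.6 | (0.9, 0.45) | (0.8, 0.3) | 0.458 | 0.482 | 0.497 |
| (0.6, 0.4) | 0.3 | (0.75, 0.2) | (0.8, 0.3) | 0.180 | 0.205 | 0.214 |
| (0.5, 0.5) | 0.3 | (0.9, 0.1) | (0.6, 0.4) | 0.150 | 0.216 | 0.223 |

In all three examples, more than 95% of the Markovian benchmark is guaranteed by the transition probabilities alone.

## VIII. Conclusion

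We determined the many-user minimax throughput of ARQ-based scheduling over independent, positively correlated, stationary ON/OFF channels with given one-step transition probabilities. Periodic probing with quotas attains it, and channels built from break-even chains show that it cannot be improved. Dropping the Markov property costs at most half of the throughput. Negatively correlated channels, and constraints on windows longer than two slots, remain open.

## Appendix A: Proof of Lemma 2

We omit the user index.

**Prices outside $(r,p)$.** Use the two-state Markov chain. Given the past, it is ON with probability between $r$ and $p$. If $\omega\ge p$, then $E\,a[t](C[t]-\omega)\le0$. If $\omega\le r$, transmitting always has nonnegative conditional net reward, so
$$E\,a[t](C[t]-\omega)\le b-\omega=R_1-\omega A_1 .$$
In both cases (8) holds. From now on, assume $r<\omega<p$.

**Matching the transition probabilities.** Extend $L_H$ and $M_H$ by linear interpolation to increasing, unbounded functions $L(s)$ and $M(s)$ on $[1,\infty)$. We have
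$$L(1)=\frac1{1-\omega}<\frac1q,\qquad M(1)=\frac1\omega<\frac1r .$$
Let $s$ be the largest number with $L(s)\le1/q$ and $M(s)\le1/r$. At least one of these is an equality. Write $s=H+\theta$, with $H$ an integer and $0\le\theta<1$.

Let $\xi[t]$ be a chain with the following four closed components. Each is chosen with the stated weight and started in its stationary distribution.

| Component | Weight |
|---|---|
| $\mathsf B_H$ | $\lambda(1-\theta)(L_H+M_H)$ |
| $\mathsf B_{H+1}$ | $\lambda\theta(L_{H+1}+M_{H+1})$ |
| an absorbing ON state | $w=\lambda(1/q-L(s))$ |
| an absorbing OFF state | $\lambda(1/r-M(s))$ |

Discard components of weight zero. The weights sum to $\lambda(1/q+1/r)=1$. Denote the resulting stationary distribution by $\mu$ and the transition matrix by $P$.

In $\mathsf B_H$, the ON probability is $L_H/(L_H+M_H)$ and the ON-to-OFF probability is $1/(L_H+M_H)$. The mixture therefore has ON probability $\lambda L(s)+w=b$ and ON-to-OFF probability $\lambda$. Its transition probabilities are thus $(p,r)$.

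We claim that
$$(1-\omega)w\le g(\omega).\tag{9}$$
This is clear if $w=0$. Otherwise $M(s)=1/r$, which means
$$\frac{1/r-1}{H+1}=\frac{1-\omega}\omega\Big(\frac H2+\theta\Big).$$
Also $H\le L(s)\le1/q$, so $H+1\in\mathcal H$. Substituting into (5),
$$R_{H+1}-\omega A_{H+1}=(1-\omega)\lambda\Big(\frac1q-H-\theta-\frac\omega{1-\omega}\Big)=(1-\omega)w .$$
This proves (9).

**Making the chain irreducible.** Let $\Pi$ be the kernel that redraws the state from $\mu$ conditioned on the current channel value. For $0\le\delta<1$, put
$$P_\delta=(1-\delta)P+\delta\,\Pi P .$$
The kernel $\Pi$ preserves both $\mu$ and the channel value. Hence $P_\delta$ preserves $\mu$ and gives the same law of $(C[t],C[t+1])$ as $P$.

For $\delta>0$, every entry of $P_\delta^2$ is positive. Indeed, the first step can reach either channel value by redrawing to a state $(c,0)$ of $\mathsf B_H$. The second step can then redraw to a predecessor of any target state and move to the target. We now run the chain with $P_\delta$, allowing $\delta=0$.

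**Bounding the reward.** Define $\varphi$ as in Lemma 1 on the break-even components, and as $0$ on the absorbing states. Let $\Phi=\max\varphi$. Let $\psi$ equal the channel value minus $\omega$, except that $\psi=0$ at the absorbing ON state.

Lemma 1 gives $P^l(\psi+\varphi)\le\varphi$ for all $l\ge1$ on the break-even components. The same inequality is immediate at the absorbing states. Decomposing according to the last redraw,
$$P_\delta^l=(1-\delta)^lP^l+\sum_{j=1}^l\delta(1-\delta)^{j-1}P_\delta^{\,l-j}\,\Pi P^j .$$
Since $0\le\varphi\le\Phi$, it follows that
$$P_\delta^l(\psi+\varphi)\le\varphi+l\delta\Phi .\tag{10}$$

Let $\sigma(t)$ be the last slot up to $t$ in which the user was scheduled, or $0$ if there is none. Let $\mathcal F_t$ be generated by the policy's randomization, the paths of all other users, $\xi[0]$, and the values of $\xi$ in the user's scheduled slots up to $t$.

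The decision $a[t]$ is $\mathcal F_{t-1}$-measurable. The observation times are determined by earlier observations and by variables independent of $\xi$. So, by the Markov property of $\xi$, the conditional law of $\xi[t]$ given $\mathcal F_{t-1}$ is $P_\delta^{l_t}(\xi[\sigma(t-1)],\cdot)$, where $l_t=t-\sigma(t-1)$. By (10),
$$E\Big[a[t]\psi(\xi[t])+\varphi(\xi[\sigma(t)])-\varphi(\xi[\sigma(t-1)])\ \Big|\ \mathcal F_{t-1}\Big]\le a[t]\,l_t\,\delta\Phi .$$
Sum over $t\le T$ and use $\sum_{t\le T}a[t]l_t\le T$. This gives
$$E\sum_{t=1}^Ta[t]\psi(\xi[t])\le\Phi+\delta\Phi T .$$

The absorbing ON state has probability $w$ in each slot. Therefore
$$\frac1TE\sum_{t=1}^Ta[t](C[t]-\omega)\le(1-\omega)w+\delta\Phi+\frac\Phi T .$$
By (9), taking $\delta=0$ proves (8). Taking $\delta>0$ with $\delta\Phi\le\eta$ proves the second assertion. ∎

## Appendix B: Proof of Proposition 3

Put $\rho=p-r$ and $\varepsilon=1-\rho$, so that $q=(1-b)\varepsilon$ and $r=b\varepsilon$.

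### A. Part (i)

The function $\Gamma(a)=\underline F(a)-ba$ is concave on $[0,1]$ and vanishes at both ends. An optimal Markovian mixture can be taken to use its whole budget, since moving weight to the point $(\hat A_1,\hat R_1)=(1,b)$ never lowers throughput. By concavity, it suffices to prove
$$\Gamma(\hat A_h)\ge\tfrac12\hat\Gamma_h\quad\text{for all }h\ge1,\qquad\text{where }\hat\Gamma_h=\hat R_h-b\hat A_h .\tag{11}$$

The case $h=1$ is trivial. For $h\ge2$, let $m=h-1$ and $Y=\rho+\dots+\rho^m$. Then $Y\le\min\{m\rho,\rho/\varepsilon\}$ and $b_h=b\varepsilon(1+Y)$. From (3),
$$\frac{\hat\Gamma_h}{\hat A_h}=\frac{b(1-b)Y}{1+bY},\qquad\frac{\hat\Gamma_h}{1-\hat A_h}=\frac{bY}m .\tag{12}$$

Choose $n=\min\{m,\lfloor1/\varepsilon\rfloor\}$ and $H=n+1$, which lies in $\mathcal H$. Put
$$y_0=\rho-\frac{(n-1)\varepsilon}2,\qquad y=y_0+\frac{(n-1)r}2,\qquad\Gamma_H=R_H-bA_H .$$
From (4), $H\Gamma_H=b(1-b)ny$ and $HA_H=1+bn(y+\varepsilon)$. Hence
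$$\frac{\Gamma_H}{A_H}=\frac{b(1-b)ny}{1+bn\varepsilon+bny},\qquad\frac{\Gamma_H}{1-A_H}=\frac{by}{1+(n-1)r/2}.\tag{13}$$
Concavity gives
$$\Gamma(a)\ge\Gamma_H\min\Big\{\frac a{A_H},\ \frac{1-a}{1-A_H}\Big\}.$$
So (11) follows once each ratio in (13) is at least half of the corresponding ratio in (12).

*Gain per idle slot.* Since $n\varepsilon\le1$, we have $\rho/2\le y_0\le1$. Therefore
$$\frac{y}{1+(n-1)r/2}\ge y_0\ge\frac\rho2\ge\frac Y{2m}.$$

*Gain per active slot.* The required inequality rearranges to
$$\frac{2ny}Y+bny\ \ge\ 1+bn\varepsilon .\tag{14}$$
We first show that $2ny_0\ge Y$. If $n=m$, this follows from $y_0\ge\rho/2$ and $Y\le m\rho$. If $n=\lfloor1/\varepsilon\rfloor$, it follows from $Y\le\rho/\varepsilon$ and
$$2\varepsilon ny_0-\rho=(1-n\varepsilon)\big((n+1)\varepsilon-1\big)\ge0 .$$

There are now three cases.

- If $n\ge2$, then $2ny/Y\ge1+n(n-1)b\varepsilon/Y\ge1+bn\varepsilon^2/\rho$. Also $bny\ge bn\rho/2$. Since $\varepsilon^2/\rho+\rho/2\ge\sqrt2\,\varepsilon$, (14) holds.
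- If $n=m=1$, then $y=Y=\rho$. The left side of (14) is at least $2$, and the right side is at most $2$.
- If $n=1<m$, then $\varepsilon>1/2$ and $y=\rho$. The left side minus the right side is at least $2\varepsilon+b\rho-1-b\varepsilon=(1-b)(2\varepsilon-1)>0$.

This proves the single-class inequality, and in particular $\underline F\ge F/2$. For several classes, the two values are the maxima of $\sum_k\gamma_k\underline F_k(a_k)$ and $\sum_k\gamma_kF_k(a_k)$ over $a_k\in[0,1]$ with $\sum_k\gamma_ka_k\le\alpha$. Hence $\underline r(\gamma,\alpha)\ge r(\gamma,\alpha)/2$.

### B. Part (ii)

By (4), every $H\in\mathcal H$ satisfies
$$\frac{R_H}{A_H}\le\sum_{j\ge1}v_j^+\le b\Big(1+\frac1{2q}\Big).$$
By (3),
$$\lim_{a\downarrow0}\frac{F(a)}a=\sup_h\frac{b_h}{b_h+q}=\frac b{b+q}.\tag{15}$$
Thus
$$\limsup_{a\downarrow0}\frac{\underline F(a)}{F(a)}\le(b+q)\Big(1+\frac1{2q}\Big).$$
Take $b=q^2$ and let $q\to0$. The right side tends to $1/2$. Since $ba\le\underline F(a)\le F(a)$, the ratio of the gains is at most the ratio of the throughputs. Both constants are therefore sharp.

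### C. Part (iii)

We have $(A_1,R_1)=(1,b)$ and $(A_2,R_2)=\big(\frac{1+b}2,\ b-\frac{r(1-b)}2\big)$. For $a\ge A_2$, mixing these points gives $\underline F(a)\ge b-r(1-a)$. The first step of Appendix A, with $\omega=r$, gives $F(a)\le b-r(1-a)$. So equality holds.

Now let $0<a<A_2$, and suppose that $\underline F(a)=F(a)$. Take a supporting line $a'\mapsto\omega a'+\hat g$ of the concave function $F$ at $a$. Then $\hat g\ge0$, and $0\le\omega<1$ by (15). On a Markov channel, every single-user rule has net reward rate at most $\hat g$ at price $\omega$.

On that channel, probing with period $H$ and no quotas has the operating point (4) with $v_j$ replaced by $bp^{j-1}$. We have $bp^{j-1}\ge v_j$, strictly for $j\ge3$. Each $v_j$ with $j\le H$ has a positive coefficient in $R_H-\omega A_H$. Hence $R_H-\omega A_H\le\hat g$, strictly for $H\ge3$.

An optimal solution $x$ for $\underline F(a)$ satisfies
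$$\omega a+\hat g=\sum_Hx_HR_H\le\omega a+\sum_Hx_H(R_H-\omega A_H).$$
So $x$ is supported on $\{1,2\}$. Since $A_1,A_2>a$, we have $x_1+x_2<1$, which forces $\hat g=0$. Then (15) gives $\omega\ge b/(b+q)$. On the other hand,
$$\omega=\frac{\underline F(a)}a\le\max\Big\{\frac{R_1}{A_1},\frac{R_2}{A_2}\Big\}=\frac{b(1+p)}{1+b}<\frac b{b+q},$$
where the last inequality is equivalent to $b<p$. This is a contradiction. ∎

## Appendix C: Proof of Proposition 4

Let $W(l)$ be the index of a user whose last feedback was a NACK $l$ slots ago. With $\Delta_l=r(p-r)^l$, the index formula in [1, Section III] reads
$$\frac{W(l)}{1-W(l)}=\frac{b_l-l\Delta_l}{q+\Delta_l}.$$
The numerator increases strictly with $l$ and the denominator decreases. So $W(l)$ increases strictly from $W(1)=r$ to the limit $b/(b+q)$. Every other belief state has an index in $[b/(b+q),p]$.

**The system.** Fix $h\ge5$, and take
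$$\gamma_1=\gamma_2=\frac12,\qquad\alpha=\frac1{2h}\Big(1+\frac4h\Big),$$
with $N$ a multiple of $2h^2$.

Each class-2 channel repeats two ON slots followed by $h-2$ OFF slots, with an independent uniform shift. It is stationary and ergodic, with $p_2=1/2$ and $r_2=1/(h-2)$. Class-1 channels are Markov, with parameters chosen so that
$$W_2(h-1)<r_1<p_1<W_2(h),\qquad p_1\le2r_1 .$$
For each $l=1,\dots,h$, initialize $N/(2h)$ class-2 users in the belief state "NACK $l$ slots ago", independently of the channels. Class-1 users start at their stationary belief.

**The schedule.** Call a class-2 user *due* if it returned an ACK in the preceding slot, or if its last feedback was a NACK $h$ slots ago. All class-1 indices lie in $[r_1,p_1]$, and class 1 has at least $\alpha N$ users. So, as long as at most $\alpha N$ users have been due in every slot, the policy schedules exactly the due class-2 users and fills the remaining places from class 1.

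Consider the process in which due users are always scheduled. Let $t\in\{1,\dots,h\}$ be the first slot in which a given class-2 user is scheduled. Its first NACK occurs in slot $t$, $t+1$ or $t+2$, with respective probabilities $1-2/h$, $1/h$ and $1/h$. From then on it is scheduled every $h$ slots and is always OFF.

A user due in slot $s$ therefore belongs to one of three groups, where congruences are modulo $h$:

- users with $t\equiv s$;
- users with $t\equiv s-1$ that were ON in slot $t$;
- users with $t\equiv s-2$ that were ON in slots $t$ and $t+1$.

The total size of these groups depends only on $s\bmod h$, and its mean is $\frac N{2h}(1+\frac3h)$. By the law of large numbers, all $h$ totals are below $\alpha N$ with probability tending to one. On this event, which depends only on the class-2 shifts, Whittle's Index Policy follows the process above forever.

**The throughput.** On that event, class 2 has zero long-run throughput and uses $N/(2h)$ transmissions per slot on average. Class 1 receives the remaining $2N/h^2$, each of which succeeds with conditional probability at most $p_1$. The per-user throughput is thus at most $2p_1/h^2+o(1)$.

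Serving only class 1 with $H=1$ shows that $\underline r(\gamma,\alpha)\ge\alpha r_1$. The ratio of the two quantities is at most $8/(h+4)+o(1)$. Choosing $h$ large, and then $N$ large, completes the proof. ∎

## References

[1] W. Ouyang, A. Eryilmaz, and N. B. Shroff, "Downlink scheduling over Markovian fading channels," arXiv:1108.3768.

[2] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[3] K. Liu and Q. Zhao, "Indexability of restless bandit problems and optimality of Whittle's index for dynamic multichannel access," arXiv:0810.4658.

[4] S. Guha, K. Munagala, and P. Shi, "Approximation algorithms for restless bandit problems," arXiv:0711.3861.

[5] C. Li and M. J. Neely, "Exploiting channel memory for multi-user wireless scheduling without channel measurement: Capacity regions and algorithms," arXiv:1003.2675.

[6] N. Gast, B. Gaujal, and C. Yan, "Exponential convergence rate for the asymptotic optimality of Whittle index policy," arXiv:2012.09064.

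[7] Y. Hong, Q. Xie, Y. Chen, and W. Wang, "Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits," arXiv:2402.05689.

[8] R. Ortner, D. Ryabko, P. Auer, and R. Munos, "Regret bounds for restless Markov bandits," arXiv:1209.2693.

[9] O. Barak, T. Gafni, S. Ginzach, and K. Cohen, "Learning the myopic policy in restless bandits with unknown Markovian dynamics," arXiv:2612.03635.

[10] J. A. Killian, L. Xu, A. Biswas, and M. Tambe, "Restless and uncertain: Robust policies for restless bandits via deep multi-agent reinforcement learning," *Proc. UAI*, 2022.

[11] S. Grünewälder and A. Khaleghi, "Approximations of the restless bandit problem," *J. Mach. Learn. Res.*, vol. 20, 2019.

[12] S. N. Diggavi and T. M. Cover, "The worst additive noise under a covariance constraint," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[13] R. E. Barlow, L. C. Hunter, and F. Proschan, "Optimum checking procedures," *J. SIAM*, vol. 11, 1963.

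[14] M. van Dijk, A. Juels, A. Oprea, and R. L. Rivest, "FlipIt: The game of 'stealthy takeover'," *J. Cryptology*, vol. 26, 2013.
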